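# APPROXIMATION FROM NOISY RANDOM SAMPLES: A SHORT PROOF BY UPPER AND LOWER SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Shen and Yang bounded the $L_2$ error of a weighted least squares fit with an $\ell_1$ framelet penalty, for a function in $W_1^k$, $k\ge d$, observed with noise at uniformly random points of a bounded Lipschitz domain. We give a short proof of their bound, with a smaller failure probability. The mesh size must be below a fixed threshold and the framelet order at least $k$, as is implicit in the original argument, and no boundary condition is imposed on the coefficients. The proof compares the upper and lower Darboux sums of a function in the approximation space. It uses no Sobolev sampling inequality, no estimate of the fill distance and no equivalence between framelet and Sobolev norms. Their theorem on locally averaged data, for $k>d$, follows in a few lines.

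**Key words.** scattered data, wavelet frame, random sampling, noisy data, Darboux sums

**AMS subject classifications.** 42C40, 65D10, 65D15

## 1. Introduction.

Measurements of a surface or a force field are often taken at irregular locations and contain errors. One way to recover the underlying function is to fit a spline while penalizing the $\ell_1$ norm of its framelet coefficients [4, 14].

Let $\Omega\subset\mathbb R^d$ be a bounded domain, let $\Xi=\{x_1,\dots,x_n\}\subset\Omega$, and let the observations be
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The error of a penalized fit is governed by two questions:

1. How well can $f$ be matched by an element of the approximation space that has a small penalty?
2. How large can an element of that space be if its penalty and its values on $\Xi$ are small?

We answer both by local polynomial approximation. This gives a short proof of the main error bound of Dong, Shen and Yang [4, Theorem 3.4].

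### 1.1. The error bound for random samples.

Divide $\mathbb R^d$ into the cubes $V_\alpha=h(\alpha+[0,1)^d)$, $\alpha\in\mathbb Z^d$, and let $n_V$ be the number of sample points in a cube $V$. Put
$$w_i=h^d/n_V\quad(x_i\in V),\qquad \|z\|_w^2=\sum_{i=1}^n w_i|z_i|^2. \tag{1.1}$$
Inside $\|\cdot\|_w$, a function stands for its vector of values on $\Xi$. For a generator $\varphi$ and a sequence $u$, write $T_hu=\sum_\alpha u[\alpha]\varphi(\cdot/h-\alpha)$. The approximant is $f_n^*=T_hu^*$, where $u^*$ minimizes
$$E(u)=\|T_hu-y\|_w^2+\rho R(u),\qquad R(u)=\|\mathrm{diag}(\lambda)\mathcal Wu\|_{\ell_1}. \tag{1.2}$$
Here $\rho>0$, and $\mathcal W$ consists of the framelet channels with at least $k$ vanishing moments.

Let $\Omega$ be a Lipschitz domain of volume one, and let $f\in W_1^k(\Omega)$ with $k\ge d$. Suppose that the points are independent and uniform, and that the noise is centered with variance at most $\sigma^2$. For $0<\gamma<1$ set
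$$h=n^{-(1-\gamma)/d},\qquad \tau=h^{k-d/2},\qquad |f|_k=|f|_{W_1^k(\Omega)}.$$
Under the assumptions on $\varphi$ and $\mathcal W$ in section 2.1, for $h$ below a fixed threshold and $\mu>1$, we prove that
$$\|f_n^*-f\|_{L_2(\Omega)}\le C\Big(\tau|f|_k+\sqrt{\rho|f|_k}+\frac{\tau^3}{\rho}|f|_k^2+\mu^{1/2}\sigma+\frac{\tau}{\rho}\mu\sigma^2\Big) \tag{1.3}$$
with probability at least $(1-1/\mu)(1-n^{1-\gamma}e^{-n^\gamma})$. This is inequality (3.9) of [4], where the probability has $e^{-(n^\gamma-2)/2}$ in place of $e^{-n^\gamma}$. Remark 3.3 discusses the conventions that [4] leaves implicit. The independent results of [4] on uniform grids are not treated here.

### 1.2. Approximation by upper and lower sums.

The proof in [4] passes through the Sobolev seminorm of $f_n^*$. It compares that seminorm with the penalty by [14, Proposition 2.1], and bounds a quasi-interpolation error following [14, Proposition 2.2]. It then estimates the fill distance by Chernoff's inequality, thins the sample, and applies the sampling inequality of Arcangéli, López de Silanes and Torrens [2, Theorem 4.1].

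We use none of these results. Let $\mathcal Q_O$ be the family of cubes that meet $\Omega$, and $\mathcal Q_I$ the family of cubes contained in $\Omega$. Define
$$U(g)^2=h^d\sum_{V\in\mathcal Q_O}\sup_{V\cap\Omega}|g|^2,\qquad L(g)^2=h^d\sum_{V\in\mathcal Q_I}\inf_V|g|^2.$$
The functional $U$ is a norm. The weights in each occupied cube add up to $h^d$, so
$$\|g\|_{L_2(\Omega)}\le U(g),\qquad \|g\|_w\le U(g),\qquad L(g)\le\|g\|_w, \tag{1.4}$$
where the last inequality requires that no cube of $\mathcal Q_I$ be empty. Our main step is
$$U(T_hu)\le C\big(L(T_hu)+\tau R(u)\big).$$
This inequality involves neither the sample nor the derivatives of $T_hu$. The smoothness and stability of $\varphi$ therefore play no role, and the random points only have to hit every interior cube.

Several ingredients are classical. Testing the functional with a quasi-interpolant is the strategy of [4, 14]; see also [7]. Bounding a polynomial from below near a point where its modulus is maximal is the norming set argument of Jetter, Stöckler and Ward [6], used on cones in [9, 13]. Cellwise maxima and minima are familiar from Marcinkiewicz–Zygmund inequalities [8], and differences of spline coefficients serve as a roughness measure in [5]. What we add is the inequality above, proved directly from the coefficients, and the resulting shortcut to (1.3).

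### 1.3. Organization of the paper.

Section 2 answers the two questions and proves a deterministic error bound. Section 3 deduces (1.3) and then treats noise reduction.

## 2. Approximation on Scattered Data.

### 2.1. Notation and preliminaries.

Fix integers $k\ge d\ge1$. Let $\Pi$ be the space of polynomials of total degree less than $k$, also viewed as sequences on $\mathbb Z^d$. A polynomial in $\Pi$ is determined by its values on any lattice box with at least $k$ points per side. We write $|f|_k=\sum_{|\nu|=k}\|D^\nu f\|_{L_1(\Omega)}$, and $\|f\|_k$ for the full norm of $W_1^k(\Omega)$. The following assumptions hold throughout.

**(A1) The domain.** $\Omega$ is a bounded connected open Lipschitz set with $|\Omega|=1$. We use its cone property in this form. There are $\kappa\ge2$ and $r_0>0$ such that, for $\xi\in\Omega$ and $0<r\le r_0$, the set $\Omega$ contains the convex hull of $\xi$ and an open ball $B(o,2r)$ with $|\xi-o|\le\kappa r$.

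**(A2) The generator.** $\varphi$ is bounded and compactly supported, and there is a finitely supported sequence $b$ such that
$$T_1(q*b)=q\quad\text{everywhere, for all }q\in\Pi. \tag{2.1}$$
This is the form in which [4] uses the Strang–Fix conditions of order $k$ [12]. It holds for tensor product B-splines of order at least $k$. By (2.1), the map $q\mapsto q*b$ is injective on $\Pi$, hence onto $\Pi$. Therefore $T_h$ maps $\Pi$ into $\Pi$.

Fix a closed box $\Sigma\supset\operatorname{supp}\varphi$ with sides of length at least one; for B-splines, take the support itself. For $K\subset\mathbb R^d$ let
$$I(K)=\{\alpha\in\mathbb Z^d: h(\alpha+\Sigma)\cap K\ne\emptyset\}.$$
Only the coefficients indexed by $I(K)$ affect $T_hu$ on $K$.

**(A3) The penalty.** We use one level of the tensor product B-spline framelet transform [10] of order $m\ge k$. With $S=\{-\lfloor m/2\rfloor,\dots,\lceil m/2\rceil\}^d$ and $i\in\{0,\dots,m\}^d$, it is given by $\mathcal W_iu[\alpha]=\sum_{s\in S}\mathbf h_i[s]u[\alpha+s]$, where
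$$\sum_{s\in S}\mathbf h_i[s]z^s=c_i\prod_{j=1}^d z_j^{-\lfloor m/2\rfloor}(1-z_j)^{i_j}(1+z_j)^{m-i_j},\qquad c_i\in\mathbb R\setminus\{0\}. \tag{2.2}$$
Let $J$ be any set with $I(\Omega)\subset J\subset\mathbb Z^d$. The unknown $u$ is an arbitrary real sequence on $J+S$, and
$$R(u)=\sum_{|i|\ge k}\lambda_i\sum_{\alpha\in J}|\mathcal W_iu[\alpha]|,\qquad \lambda_i\sim h^{d-k}.$$
Thus
$$R(u)\sim h^{d-k}\sum_{\alpha\in J}\omega_u[\alpha],\qquad\text{where}\quad \omega_u[\alpha]=\sum_{|i|\ge k}|\mathcal W_iu[\alpha]|. \tag{2.3}$$

Constants $C$ depend only on $d,k,m,\Omega,\varphi,b,\Sigma$ and the constants in $\lambda_i\sim h^{d-k}$. We keep the notation $\tau=h^{k-d/2}$.

The proof of (1.3) uses two textbook facts about Sobolev spaces.

* *The Bramble–Hilbert lemma* [3, section 4.3]. If $D$ is an open cube of side $\ell$ and $k\ge d$, then each $F\in W_1^k(D)$ has a continuous representative, which we always use, and
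$$\inf_{q\in\Pi}\sup_D|F-q|\le C\ell^{k-d}|F|_{W_1^k(D)}. \tag{2.4}$$
* *Extension.* Each $f\in W_1^k(\Omega)$ has an extension $F\in W^k_{1,\mathrm{loc}}(\mathbb R^d)$ with
$$|F|_{W_1^k(\mathbb R^d)}\le C|f|_k. \tag{2.5}$$
To obtain it, choose $q\in\Pi$ with $\|f-q\|_k\le C|f|_k$ by Poincaré's inequality, extend $f-q$ by Stein's theorem [11, Chapter VI, Theorem 5], and add $q$.

The extension serves only to put the seminorm over $\Omega$, rather than over $\mathbb R^d$, on the right of (1.3).

LEMMA 2.1. *(i) $\omega_u[\alpha]=0$ if and only if $u$ agrees on $\alpha+S$ with an element of $\Pi$.*

*(ii) Let $K\subset\Omega$ be convex, with diameter at most $Ah$. For every $u$ there is $p\in\Pi$ such that*
$$\sup_K|T_hu-p|\le C_A\sum_{\alpha\in I(K)}\omega_u[\alpha].$$

*Proof.* (i) By (2.2), $\mathcal W_i$ contains $|i|$ first differences as factors, so it annihilates $\Pi$ when $|i|\ge k$. The polynomials $(1-z)^\ell(1+z)^{m-\ell}$, $0\le\ell\le m$, are linearly independent, since they vanish to different orders at $z=1$. Hence the $(m+1)^d$ functionals $u\mapsto\mathcal W_iu[\alpha]$ form a basis of the dual of $\mathbb R^{\alpha+S}$. Those with $|i|\ge k$ have a common kernel of dimension $\#\{i:|i|<k\}=\dim\Pi$, so this kernel is $\Pi$.

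(ii) Call $\alpha,\beta$ neighbors if $|\alpha-\beta|_\infty\le1$. The finite set $\Lambda=I(K)$ is connected for this relation. Indeed, each $I(\{x\})$ is a nonempty lattice box, hence connected. So the closed boxes $h(\alpha+\Sigma)$, $\alpha\in\Lambda$, cover the connected set $K$, and boxes from different components of $\Lambda$ share no point of $K$.

For neighbors $\alpha,\beta$, the sets $\alpha+S$ and $\beta+S$ overlap in a box with at least $m\ge k$ points per side. By (i) and connectedness, the seminorm $\sum_{\alpha\in\Lambda}\omega_u[\alpha]$ on $\mathbb R^{\Lambda+S}$ has kernel exactly $\Pi$. Equivalence of norms on the finite-dimensional quotient gives $q\in\Pi$ with
$$\max_{\Lambda+S}|u-q|\le C_A\sum_{\alpha\in\Lambda}\omega_u[\alpha].$$
The constant is uniform because, for given $A$, only finitely many sets $\Lambda$ occur up to translation. Take $p=T_hq$. Since $\varphi$ is bounded and compactly supported, $|T_hu-p|\le C\max_\Lambda|u-q|$ on $K$. ∎

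### 2.2. Error analysis.

#### 2.2.1. Approximation error analysis.

The first question of the introduction is answered by a quasi-interpolant.

PROPOSITION 2.2. *For $f\in W_1^k(\Omega)$ and $h>0$ there is a sequence $v$ such that*
$$U(T_hv-f)\le C\tau|f|_k,\qquad R(v)\le C|f|_k.$$

*Proof.* Take $F$ as in (2.5), and put $v=F(h\cdot)*b$ and
$$e_\alpha=\omega_v[\alpha]+\sup_{V_\alpha}|T_hv-F|.$$
As a function of $F$, the quantity $e_\alpha$ is a seminorm. It is at most $C\sup_{D_\alpha}|F|$, where $D_\alpha$ is an open cube of side $Ch$ centered at $h\alpha$. It vanishes on $\Pi$, by Lemma 2.1(i) and (2.1). Hence (2.4) gives $e_\alpha\le Ch^{k-d}|F|_{W_1^k(D_\alpha)}$. The cubes $D_\alpha$ have bounded overlap, so
$$\sum_{\alpha\in\mathbb Z^d} e_\alpha\le Ch^{k-d}|f|_k.$$
Both claims follow, because $U(T_hv-f)\le h^{d/2}\sum e_\alpha$ and $R(v)\le Ch^{d-k}\sum e_\alpha$. ∎

#### 2.2.2. Stability analysis.

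The second question is answered by comparing the two sums.

PROPOSITION 2.3. *There is $h_0\in(0,1]$, depending only on $d,k,\Omega$, such that for $0<h\le h_0$ and every $u$,*
$$U(T_hu)\le C\big(L(T_hu)+\tau R(u)\big).$$

*Proof.* By equivalence of norms on $\Pi$ and scaling, there is $M\ge1$ such that, for all $p\in\Pi$, $o\in\mathbb R^d$ and $r>0$,
$$|p(x)|+r|\nabla p(x)|\le M\max_{|z-o|\le r}|p(z)|\qquad\text{whenever }|x-o|\le\kappa r. \tag{2.6}$$
Put $r=2M\sqrt d\,h$, and choose $h_0\le1$ so that $h\le h_0$ implies $r\le r_0$.

Let $g=T_hu$ and $\xi\in\Omega$. Let $K\subset\Omega$ be the convex hull of $\xi$ and the ball $B(o,2r)$ from (A1). Its diameter is at most $Ch$, so Lemma 2.1(ii) gives $p\in\Pi$ close to $g$ on $K$.

Let $z$ maximize $|p|$ on the closed ball of radius $r$ about $o$, and let $V$ be the grid cube containing $z$. This cube has diameter $r/(2M)$, so $V\subset B(o,2r)\subset K$. In particular $V\in\mathcal Q_I$. By (2.6) and the mean value theorem, $|p(x)-p(z)|\le|p(z)|/2$ for $x\in V$. Therefore
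$$|p(\xi)|\le M|p(z)|\le2M\inf_V|p|.$$
Replacing $p$ by $g$ on both sides, we obtain
$$|g(\xi)|\le2M\inf_V|g|+C\sum_{\alpha\in I(K)}\omega_u[\alpha].$$

The cube $V$ and the points $h\alpha$ in this inequality lie within distance $Ch$ of $\xi$, and $I(K)\subset J$. Take the supremum over $\xi\in V'\cap\Omega$, square, and sum over $V'\in\mathcal Q_O$. Each $V'$ involves boundedly many $V$ and $\alpha$, and each $V$ or $\alpha$ occurs for boundedly many $V'$. Thus
$$U(g)^2\le C\Big(L(g)^2+h^d\sum_{\alpha\in J}\omega_u[\alpha]^2\Big).$$
By (2.3), the last term is at most $h^d(\sum_J\omega_u)^2\le C\tau^2R(u)^2$. ∎

### 2.3. Approximation from scattered data.

The two propositions give an error bound for any finite sample that meets all interior cubes, with arbitrary errors $\epsilon_i$.

THEOREM 2.4. *Assume (A1)–(A3). Let $f\in W_1^k(\Omega)$ with $k\ge d$, let $h\le h_0$, and suppose that $\Xi$ meets every cube of $\mathcal Q_I$. Then every minimizer $u^*$ of (1.2) satisfies*
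$$\|T_hu^*-f\|_{L_2(\Omega)}\le C\Big(\tau|f|_k+\sqrt{\rho|f|_k}+\frac{\tau^3}{\rho}|f|_k^2+\|\epsilon\|_w+\frac\tau\rho\|\epsilon\|_w^2\Big).$$

*Proof.* Let $v$ be as in Proposition 2.2, and put $\Delta=\tau^2|f|_k^2+\rho|f|_k+\|\epsilon\|_w^2$. By minimality and (1.4),
$$E(u^*)\le E(v)\le C\Delta.$$
The triangle inequality then gives $\|T_h(u^*-v)\|_w\le C\sqrt\Delta$ and $R(u^*-v)\le C\Delta/\rho$. Applying Proposition 2.3 to $u^*-v$ and using (1.4), we get
$$\|T_hu^*-f\|_{L_2(\Omega)}\le U(T_h(u^*-v))+U(T_hv-f)\le C\big(\sqrt\Delta+\tau\Delta/\rho\big).$$
Expanding $\Delta$ gives the claim. ∎

## 3. Approximation on Random Samples.

In this section $x_1,\dots,x_n$ are independent and uniformly distributed in $\Omega$. Conditionally on these points, the $\epsilon_i$ are independent, with mean zero and variance at most $\sigma^2$. We write $\mathcal P$ for probability and $\mathcal E$ for expectation.

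### 3.1. Approximation from noisy random samples.

We now prove [4, Theorem 3.4].

THEOREM 3.1. *Assume (A1)–(A3), and let $f\in W_1^k(\Omega)$ with $k\ge d$. Let $0<\gamma<1$, $h=n^{-(1-\gamma)/d}\le h_0$, $\rho>0$ and $\mu>1$. With probability at least*
$$\Big(1-\frac1\mu\Big)\Big(1-n^{1-\gamma}e^{-n^\gamma}\Big),$$
*every minimizer $u^*$ of (1.2) gives an approximant $f_n^*=T_hu^*$ satisfying (1.3). The constant $C$ is independent of $n,\gamma,\rho,\mu,\sigma$ and $f$.*

*Proof.* There are at most $h^{-d}=n^{1-\gamma}$ cubes in $\mathcal Q_I$. Each is empty with probability $(1-h^d)^n\le e^{-n^\gamma}$. So $\Xi$ meets all of them with probability at least $1-n^{1-\gamma}e^{-n^\gamma}$.

For any such $\Xi$,
$$\mathcal E\big(\|\epsilon\|_w^2\,\big|\,\Xi\big)\le\sigma^2h^d\,\#\mathcal Q_O\le C\sigma^2.$$
By Markov's inequality, $\|\epsilon\|_w^2\le C\mu\sigma^2$ with conditional probability at least $1-1/\mu$. Theorem 2.4 now gives (1.3). ∎

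### 3.2. Reducing the noise level.

The right side of (1.3) does not tend to zero when $\sigma>0$. To obtain convergence, Dong, Shen and Yang replace the data in each $V\in\mathcal Q_I$ by their means
$$x_V=\frac1{n_V}\sum_{x_i\in V}x_i,\qquad y_V=\frac1{n_V}\sum_{x_i\in V}y_i,$$
and minimize
$$h^d\sum_{V\in\mathcal Q_I}\big(T_hu(x_V)-y_V\big)^2+\rho R(u). \tag{3.1}$$
Part (i) below is [4, Theorem 3.5(i)]. Part (ii) shows that the original model also reduces the noise, by the usual projection argument of least squares regression.

THEOREM 3.2. *Keep the assumptions of Theorem 3.1, and let $0<\gamma'<\gamma$. In each of the following cases, (1.3) holds with $\tilde\sigma$ in place of $\sigma$, with probability at least*
$$\Big(1-\frac1\mu\Big)\Big(1-n^{1-\gamma}\exp\Big(-\frac{n^\gamma-2n^{\gamma'}}2\Big)\Big).$$

*(i) $k>d$, $u^*$ minimizes (3.1), and $\tilde\sigma=h\|f\|_k+n^{-\gamma'/2}\sigma$.*

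*(ii) $k\ge d$, $u^*$ minimizes (1.2), and $\tilde\sigma=(h+n^{-\gamma'})^{1/2}\sigma$.*

*Proof.* For $V\in\mathcal Q_I$,
$$\mathcal P(n_V\le t)\le e^t\,\mathcal E(e^{-n_V})=e^t\big(1-(1-e^{-1})h^d\big)^n\le e^{t-n^\gamma/2}.$$
So the second factor in the stated probability is a lower bound for the probability that $n_V>n^{\gamma'}$ for all $V\in\mathcal Q_I$. Condition on such a $\Xi$. By Markov's inequality and Theorem 2.4, it suffices to show that $u^*$ minimizes a functional of the form (1.2) whose errors $\tilde\epsilon$ satisfy $\mathcal E\|\tilde\epsilon\|_w^2\le C\tilde\sigma^2$.

(i) Since $x_V\in V$, the functional (3.1) is (1.2) for a sample with one point in each interior cube. Its errors are
$$\tilde\epsilon_V=\frac1{n_V}\sum_{x_i\in V}\big(f(x_i)-f(x_V)\big)+\frac1{n_V}\sum_{x_i\in V}\epsilon_i.$$
For $k>d$, Sobolev's embedding [1, Theorem 4.12] gives $\sup_\Omega|\nabla f|\le C\|f\|_k$. The first term is therefore at most $Ch\|f\|_k$ in modulus. The second has mean zero and variance at most $n^{-\gamma'}\sigma^2$. Summing over at most $h^{-d}$ cubes with weight $h^d$ gives the required bound.

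(ii) In each occupied cube $V$, the vectors $(T_hu(x_i))_{x_i\in V}$ form a subspace of dimension at most $\min\{n_V,C\}$. On that cube, let $\tilde\epsilon$ be the orthogonal projection of $\epsilon$ onto this subspace. The weights are constant on each cube, so replacing $\epsilon$ by $\tilde\epsilon$ changes $E(u)$ by a quantity independent of $u$. The minimizers are thus unchanged. Moreover,
$$\mathcal E\|\tilde\epsilon\|_w^2\le\sigma^2h^d\sum_{V:\,n_V>0}\min\{1,C/n_V\}\le C\sigma^2(n^{-\gamma'}+h),$$
because at most $Ch^{1-d}$ cubes meet the Lipschitz boundary of $\Omega$. ∎

In either case, let $\tau\le\rho\to0$, and let $\mu\to\infty$ so slowly that $\mu\tilde\sigma^2\to0$. Then $\|f_n^*-f\|_{L_2(\Omega)}\to0$ in probability.

In case (i), take $\gamma'=\gamma/2$ and $\mu=\min\{h^{-1},n^{\gamma/4}\}$. Then $\tau\le h$ and $\mu^{1/2}\tilde\sigma\le h^{1/2}\|f\|_k+n^{-\gamma/8}\sigma$. For $\tau\le\rho$ and large $n$, we obtain
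$$\|f_n^*-f\|_{L_2(\Omega)}\le C\big(\sqrt{\rho|f|_k}+h^{1/2}\|f\|_k+h\|f\|_k^2+n^{-\gamma/8}\sigma\big)$$
with probability at least $(1-1/\mu)(1-n^{1-\gamma}\exp(-n^{\gamma/2}))$. This is [4, Theorem 3.5(ii)].

**Remark 3.3.** Three points that are implicit in [4] are explicit above.

(a) *The condition $h\le h_0$.* The sampling inequality used in [4] also requires a small fill distance, and some such condition is necessary. Take $d=1$, $k=4$, $n=3$, $f=0$ and $\sigma=0$. Every cubic vanishing on $\Xi$ then comes from a minimizer, so (1.3) fails. Yet the probability stated in [4] is positive for $\gamma$ near one.

(b) *The condition $m\ge k$.* If $m<k$, the penalty vanishes on every sequence that depends on only one coordinate. It then cannot dominate the Sobolev seminorm, as the proof in [4] requires.

(c) *The boundary.* No boundary rule for $\mathcal W$ is specified in [4]. Assumption (A3) imposes none on $u$, and it allows every choice of $J$ from $I(\Omega)$ to $\mathbb Z^d$. The proof of Theorem 3.1 also covers two variants.

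* Suppose that $\Omega$ is an axis-parallel box, that $u$ is indexed by $I(\Omega)$, and that $J=\{\alpha:\alpha+S\subset I(\Omega)\}$ is nonempty. In Lemma 2.1(ii), take $\Lambda$ to be the nearest-point projection of $I(K)$ onto the box $J$, and sum over $\Lambda$. This set is connected and $I(K)\subset\Lambda+S$, so the rest of the proof is unchanged.
* Suppose that $f\in W_1^k(\mathbb R^d)$, and either that $u$ is restricted to $\ell_1(\mathbb Z^d)$ with $J=\mathbb Z^d$, or that $\Omega$ has the cone property without being Lipschitz. Take $F=f$ in Proposition 2.2. Then $v\in\ell_1(\mathbb Z^d)$ by Sobolev's embedding on cubes, and (1.3) holds with $|f|_{W_1^k(\mathbb R^d)}$ in place of $|f|_k$.
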